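# Matching Suboptimality Bounds for the Robust Behavioral Input-Output Parametrization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust Behavioral Input-Output Parametrization (BIOP) of Furieri, Guo, Martin and Ferrari-Trecate computes a finite-horizon controller from impulse and free responses known up to an error $\epsilon$, with relative suboptimality $\mathcal O(\epsilon)$. Is this the actual rate of the method? We answer with matching upper and lower bounds. We take unit weights, a bounded hyper-parameter no smaller than the optimal closed-loop gain, and any stable plant whose stationary Linear Quadratic Gaussian (LQG) gain from measurement noise to input is not constant in frequency. For all small $\epsilon$, all large horizons $N$ and all strictly causal estimates within the error bound, the suboptimality is of order
$$\epsilon^2\min\{N,\epsilon^{-1/(2q+1)}\}+\chi\min\{\epsilon^2N,1/N\}.$$
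Here $2q$ is the order of the peak of the stationary gain, and $\chi\in\{0,1\}$ records whether the finite-horizon gain stays a fixed distance above that peak. Hence 1) the rate is quadratic at a fixed horizon, 2) it is $\epsilon^{5/3}$ over long horizons if the peak is nondegenerate, and 3) its worst case over horizons is either $\Theta(\epsilon)$ or $\mathcal O(\epsilon^{5/3})$. We close with a scalar plant for which the initial state alone decides between these alternatives.

## I. Introduction

A controller computed from noisy data has to tolerate the errors that the data leave in the model. A common approach is to bound these errors and minimize a tractable upper bound on the worst-case cost. To choose between this approach and simply trusting the estimate, one needs to know how much performance the protection costs.

Dean et al. [2] proved that such a design for the linear quadratic regulator loses $\mathcal O(\epsilon)$ when the model error is $\epsilon$. Zheng et al. [3] obtained the same rate for infinite-horizon LQG control. In the behavioral setting, linear rates were established for state feedback in [4], for output feedback with an unknown initial state in [1], and under safety constraints in [5].

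Certainty equivalence loses only $\mathcal O(\epsilon^2)$ for sufficiently small parameter errors [6], and the difference has been read as a trade-off between optimality and robustness [3, Remark 3.2]. However, the linear rates are only upper bounds, and a quadratic bound has been reported for a different robust design based on coprime factors [7]. The available lower bounds do not settle the matter. Those of [8] apply to all learning algorithms and are asymptotically matched by certainty equivalence, while those of [9] concern robustness to adversarial disturbances. We know of no lower bound for the programs of [1] and [3].

This paper determines the order of their suboptimality, for unit weights and a bounded hyper-parameter that does not exclude the optimal response. First, for plants with bounded impulse and free responses, we describe the suboptimality of the robust BIOP by water-filling on the singular values of one optimal closed-loop response. The description is accurate up to constant factors and an $\mathcal O(\epsilon^2)$ term. Second, we evaluate it for every stable plant with non-constant stationary gain. The linear rate of [1] then either cannot be improved uniformly in the horizon, or improves to at least $\epsilon^{5/3}$. For the same plants, the rate of the program of [3] is neither linear nor quadratic. Third, we show that the initial state can decide which alternative holds.

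Our lower bounds concern these synthesis programs, not all algorithms. In fact, we show that the slow rates come from the relaxation and not from the worst-case problem that it replaces.

Section II recalls the robust BIOP. Section III gives the water-filling description, and Section IV derives the rates. Section V contains examples and Section VI concludes. Longer proofs are in the Appendix.

### A. Notation

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $x_+=\max\{x,0\}$. A matrix is *causal* if it is block lower-triangular, and *strictly causal* if its diagonal blocks also vanish. Transfer functions are written in the delay variable $z$.

The letter $c\ge1$ denotes a constant that may change between lines. We write $x\lesssim y$ for $x\le cy$, and $x\asymp y$ if also $y\lesssim x$. Constants never depend on $\epsilon$, $N$ or the estimates. For a time $t$ we set $t'=N-1-t$ and $\langle t\rangle=\min\{t,t'\}$.

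## II. Problem Statement

The plant and the policy are
$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+v(t),\qquad u(t)=\sum_{k=0}^tK_{t,k}y(k)+w(t),$$
with $x(0)=x_0$, $u(t)\in\mathbb R^m$ and $y(t)\in\mathbb R^p$. As in the robust analysis of [1], the noises are independent and standard Gaussian, and the cost is
$$J^2=\mathbb E\sum_{t=0}^{N-1}\big(\|y(t)\|_2^2+\|u(t)\|_2^2\big).$$

Stacking the signals gives $\mathbf y=\mathbf G\mathbf u+\mathbf y_0+\mathbf v$, where $\mathbf G$ is the strictly causal impulse response matrix and $\mathbf y_0$ is the free response. Let $\mathbf Q=\mathbf K(I-\mathbf G\mathbf K)^{-1}$ be the response from $\mathbf v$ to $\mathbf u$, called $\boldsymbol\Phi_{uy}$ in [1]. The map $\mathbf K\mapsto\mathbf Q$ is a bijection of the causal matrices. Eliminating the other three closed-loop responses gives
$$J^2=f(\mathbf Q):=\left\|\begin{bmatrix}I&\mathbf G&\mathbf y_0\\0&I&0\end{bmatrix}+\begin{bmatrix}\mathbf G\\I\end{bmatrix}\mathbf Q\begin{bmatrix}I&\mathbf G&\mathbf y_0\end{bmatrix}\right\|_F^2.\tag{1}$$
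We denote the unique causal minimizer by $\mathbf Q^\star$, its controller by $\mathbf K^\star$ and its cost by $J^{\star2}$.

*Remark 1.* As in [1], the benchmark is the best linear policy. An affine term could lower the cost when $x_0\ne0$. Since there is none, $\mathbf Q^\star$ depends on $x_0$.

### A. The robust BIOP

The designer has estimates $\widehat{\mathbf G},\widehat{\mathbf y}_0$, an error level $\epsilon>0$ and a hyper-parameter $\alpha>0$.

**Assumption 1.** $\widehat{\mathbf G}$ is strictly causal, $\|\mathbf G-\widehat{\mathbf G}\|_2\le\epsilon$ and $\|\mathbf y_0-\widehat{\mathbf y}_0\|_2\le\epsilon$.

**Assumption 2.** We have $\alpha\ge\|\mathbf Q^\star\|_2$. Moreover, $\max\{\|\mathbf G\|_2,\|\mathbf y_0\|_2,\alpha\}\le\beta$ and $\epsilon\le1/(2\beta)$ for some $\beta\ge1$.

Let $\widehat f$ be (1) evaluated with the estimates, and put
$$h(\mathbf Y)=\epsilon^2(2+\alpha\|\mathbf Y\|_2)^2+2\epsilon\|\mathbf Y\|_2(2+\alpha\|\mathbf Y\|_2),$$
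$$f_r(\mathbf Q)=\widehat f(\mathbf Q)+\big(h(\widehat{\mathbf G})+h(\widehat{\mathbf y}_0)\big)\|I+\widehat{\mathbf G}\mathbf Q\|_F^2+h(\widehat{\mathbf y}_0)\|\mathbf Q\|_F^2.$$
The robust BIOP [1, Theorem 2] is the program
$$\min_{0\le\gamma<1/\epsilon}\ \frac1{1-\epsilon\gamma}\ \min\Big\{\sqrt{f_r(\mathbf Q)}:\ \mathbf Q\text{ causal},\ \|\mathbf Q\|_2\le\min\{\gamma,\alpha\}\Big\}.\tag{2}$$
A minimizer $\widehat{\mathbf Q}$ yields the controller $\widehat{\mathbf K}=\widehat{\mathbf Q}(I+\widehat{\mathbf G}\widehat{\mathbf Q})^{-1}$. If $\widehat J^2$ is its cost on the true plant, its *gap* is
$$\Gamma=\frac{\widehat J^2-J^{\star2}}{J^{\star2}}.$$
Theorem 3 of [1] gives $\Gamma=\mathcal O(\epsilon)$ when $\frac{5\sqrt2}4\|\mathbf Q^\star\|_2\le\alpha\le5\|\mathbf Q^\star\|_2$ and $\epsilon\|\mathbf Q^\star\|_2<\frac15$.

## III. A Water-Filling Description of the Gap

The factor $(1-\epsilon\gamma)^{-1}$ in (2) rewards lowering the largest singular values of $\mathbf Q$. The reward is proportional to the whole cost, which grows with the horizon. The following quantity measures the resulting distortion.

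**Definition 1.** Let $s_1\ge s_2\ge\cdots$ be the singular values of $\mathbf Q^\star$, and let
$$V(\gamma)=\sum_i(s_i-\gamma)_+,\qquad g(\gamma)=\sum_i(s_i-\gamma)_+^2.$$
For a volume $\lambda>0$, the *water level* is $\gamma_\lambda=\min\{\gamma\ge0:V(\gamma)\le\lambda\}$ and the *clipping loss* is $\ell(\lambda)=g(\gamma_\lambda)$.

The number $g(\gamma)$ is the squared Frobenius distance from $\mathbf Q^\star$ to the spectral ball of radius $\gamma$. The nearest point is obtained by clipping the singular values, which generally destroys causality. Our first lemma shows that causality costs only a constant factor.

**Lemma 1 (Causal clipping).** *For every $\gamma\ge0$ there is a causal $\mathbf Q$ with $\|\mathbf Q\|_2\le\gamma$ and $\|\mathbf Q-\mathbf Q^\star\|_F^2\le12\,g(\gamma)$.*

The proof is a matrix version of the classical truncation by an outer function, see [10]. Pisier's interpolation theorem for triangular matrices [11] gives such an approximation with norm at most a constant times $\gamma$. Here the level $\gamma$ has to be kept exactly.

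**Theorem 1 (Water-filling).** *Let Assumptions 1 and 2 hold, and let $\nu=N(m+p)$. There is a constant $c$, depending only on $\beta$, such that*
$$\frac{\ell(\epsilon\nu)}{c\,\nu}-c\,\epsilon^2\ \le\ \Gamma\ \le\ c\left(\frac{\ell(\epsilon\nu)}{\nu}+\epsilon^2\right).\tag{3}$$
*In particular, $\Gamma\lesssim\min\{\epsilon,\epsilon^2\nu\}$.*

The estimates do not appear in (3). The lower bound therefore holds even if they happen to be exact, provided that (2) is run with the radius $\epsilon$. Under these assumptions, a linear trend at a fixed horizon cannot persist as $\epsilon\to0$.

For comparison, consider the worst-case problem of [1, Proposition 3], of which (2) is a relaxation. With the same cap $\alpha$, it has no clipping loss.

**Proposition 1.** *Let Assumptions 1 and 2 hold with $\alpha\ge\|\mathbf Q^\star\|_2/(1-\epsilon\|\mathbf Q^\star\|_2)$. Let $\mathcal U$ be a compact set of strictly causal models $(\mathbf G',\mathbf y_0')$ that contains the true one, with both components within $\epsilon$ of the estimates. Any controller that minimizes $\max_{\mathcal U}J$ subject to $\|\mathbf K(I-\widehat{\mathbf G}\mathbf K)^{-1}\|_2\le\alpha$ has gap at most $c\,\epsilon^2$, where $c$ depends only on $\beta$.*

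## IV. Suboptimality Analysis

We now fix $(A,B,C,x_0)$, with $A$ Schur stable, and let $\epsilon$ and $N$ vary.

A linear policy has the same cost from $x(0)=x_0$ as from $x(0)\sim\mathcal N(0,x_0x_0^{\mathsf T})$. Hence $\mathbf K^\star$ is the LQG controller for this prior. Its gains are
$$\begin{aligned}L_t&=(I+B^{\mathsf T}P_{t+1}B)^{-1}B^{\mathsf T}P_{t+1}A,&P_t&=C^{\mathsf T}C+A^{\mathsf T}P_{t+1}(A-BL_t),\\M_t&=\Sigma_tC^{\mathsf T}(I+C\Sigma_tC^{\mathsf T})^{-1},&\Sigma_{t+1}&=BB^{\mathsf T}+A(I-M_tC)\Sigma_tA^{\mathsf T},\end{aligned}$$
with $P_N=0$ and $\Sigma_0=x_0x_0^{\mathsf T}$. In terms of the predicted state $\xi$ and the prediction error $\eta$, the matrix $\mathbf Q^\star$ is the map $v\mapsto u$ given by $\xi(0)=\eta(0)=0$ and
$$\begin{aligned}e(t)&=C\eta(t)+v(t),&u(t)&=-L_t\big(\xi(t)+M_te(t)\big),\\\xi(t+1)&=(A-BL_t)\big(\xi(t)+M_te(t)\big),&\eta(t+1)&=A\big(\eta(t)-M_te(t)\big).\end{aligned}\tag{4}$$

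Since $A$ is stable, both Riccati recursions converge, from any positive semidefinite initial value, to their stabilizing fixed points [14, Section 4.4]. Let $L$ and $M$ be the limiting gains, and let $Q_\infty(z)$ be the transfer function of (4) with these gains. It does not depend on $x_0$. Set
$$\phi=\max_\omega\|Q_\infty(e^{\mathrm i\omega})\|_2,\qquad\psi(\omega)=\phi^2I-Q_\infty(e^{\mathrm i\omega})^*Q_\infty(e^{\mathrm i\omega}).$$

**Assumption 3.** $A$ is Schur stable and $\omega\mapsto\|Q_\infty(e^{\mathrm i\omega})\|_2$ is not constant.

By Rellich's theorem [15, Section II.6], the eigenvalues of $\psi$ can be listed as real-analytic functions of $\omega$. They are nonnegative, and under Assumption 3 none vanishes identically. Thus $\psi$ is singular at finitely many frequencies $\omega_j$. Near each of them, $\lambda_{\min}(\psi(\omega))\asymp|\omega-\omega_j|^{2q_j}$ for an integer $q_j\ge1$.

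**Definition 2.** The *order of the peak* is $2q$, where $q=\max_jq_j$. The peak is *nondegenerate* if $q=1$. We set $\chi=1$ if $\liminf_{N\to\infty}\|\mathbf Q^\star\|_2>\phi$, and $\chi=0$ otherwise.

These two numbers describe the top of the spectrum of $\mathbf Q^\star$.

**Lemma 2.** *Let Assumption 3 hold, and let $k(d)=\#\{i:s_i>\phi-d\}$. There are $c$ and $\theta<1$, depending only on $(A,B,C,x_0)$, such that for all $N$:*

1. *$s_1\le c$, and $c^{-1}Nd^{1/(2q)}-c\le k(d)\le cNd^{1/(2q)}+c$ for $0\le d\le\phi$;*
2. *if $\chi=0$, then $s_1\le\phi+c\,\theta^N$.*

For Toeplitz matrices, the link between extreme eigenvalues and the order of a peak is classical [12], as is the use of half-line limit operators [13]. The proof adapts these ideas to (4). Combining Lemma 2 with Theorem 1 gives our main result.

**Theorem 2 (Order of the gap).** *Let Assumption 3 hold and fix $\bar\alpha>0$. There are $\epsilon_0>0$ and $N_0$ such that, for all $\epsilon\le\epsilon_0$, all $N\ge N_0$, all $\alpha\in[\|\mathbf Q^\star\|_2,\bar\alpha]$ and all estimates satisfying Assumption 1,*
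$$\Gamma\ \asymp\ \epsilon^2\min\big\{N,\ \epsilon^{-1/(2q+1)}\big\}+\chi\min\big\{\epsilon^2N,\ 1/N\big\}.\tag{5}$$
*The numbers $\epsilon_0,N_0$ and the implied constants depend only on $(A,B,C,x_0)$ and $\bar\alpha$.*

Since $s_1$ is bounded in $N$, a single $\bar\alpha$ covers every $\alpha$ allowed in [1, Theorem 3]. For a nondegenerate peak, (5) reads as follows.

| Horizon | $\chi=0$ | $\chi=1$ |
|---|---|---|
| $N_0\le N\le\epsilon^{-1/3}$ | $\epsilon^2N$ | $\epsilon^2N$ |
| $\epsilon^{-1/3}\le N\le\epsilon^{-1}$ | $\epsilon^{5/3}$ | $\epsilon^2N$ |
| $\epsilon^{-1}\le N\le\epsilon^{-5/3}$ | $\epsilon^{5/3}$ | $1/N$ |
| $N\ge\epsilon^{-5/3}$ | $\epsilon^{5/3}$ | $\epsilon^{5/3}$ |

Horizons below $N_0$ contribute $\mathcal O(\epsilon^2)$ by Theorem 1. Therefore, under the assumptions of Theorem 2,
$$\sup_N\Gamma\ \asymp\ \begin{cases}\epsilon&\text{if }\chi=1,\\\epsilon^{2-1/(2q+1)}&\text{if }\chi=0.\end{cases}\tag{6}$$
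No exponent strictly between $1$ and $5/3$ occurs. The linear rate is attained when $\chi=1$ and $N\asymp1/\epsilon$. There, (2) pays a constant amount of cost to lower a few singular values, out of a total cost of order $1/\epsilon$.

The argument also applies to the infinite-horizon program of [3, Theorem 3.2]. That program has the form (2) with no free-response terms, with $\mathcal H_2$ and $\mathcal H_\infty$ norms in place of Frobenius and spectral norms, and with a weight $h=\mathcal O(\epsilon)$.

**Corollary 1.** *Let Assumption 3 hold and fix $\alpha\ge\phi$. For all sufficiently small $\epsilon$ and every stable, strictly proper estimate within $\epsilon$ of the plant in $\mathcal H_\infty$, a minimizer over $\mathcal H_\infty$ of the program of [3] has gap $\Gamma\asymp\epsilon^{2-1/(2q+1)}$.*

## V. Examples

It remains to show that both cases of (6) occur. The first one is common under partial observation.

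**Proposition 2.** *Under Assumption 3, $\chi=1$ whenever*
$$\frac{\|Lx_0\|_2\,\|Cx_0\|_2}{1+\|Cx_0\|_2^2}>\phi.\tag{7}$$
*If $L$ does not vanish on $\ker C$, then (7) holds on a nonempty open set of initial states.*

*Proof.* The first diagonal block of $\mathbf Q^\star$ is
$$-L_0M_0=-\frac{L_0x_0(Cx_0)^{\mathsf T}}{1+\|Cx_0\|_2^2},$$
and $L_0\to L$ as $N\to\infty$. This proves the first claim. For the second, take $x_0=x_1+rx_2$ with $\|Cx_1\|_2=1$, $Cx_2=0$, $Lx_2\ne0$ and $r$ large. ∎

Thus, under Assumption 3, the linear rate of [1] is attained for suitable initial states whenever the optimal state feedback is not a static output feedback. The next example exhibits both cases on one plant.

**Proposition 3.** *Let $A=a\in(0,1)$, $B=b>0$ and $C=1$.*

1. *Assumption 3 holds. For each $a$ we have $q=1$, except for two values of $b$ at which $q=2$.*
2. *Let $b=1/2$ and let $a$ be sufficiently small. Then $q=1$. Moreover, $\chi=0$ if $|x_0|\le1/2$, and $\chi=1$ if $|x_0|\ge1/2+a$.*

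For the plant in part 2, moving $x_0$ from $1/2$ to $1/2+a$ changes the worst gap over horizons from $\Theta(\epsilon^{5/3})$ to $\Theta(\epsilon)$.

## VI. Conclusions

For stable plants with non-constant stationary gain, unit weights and a bounded admissible hyper-parameter, we have determined the order of the robust BIOP gap jointly in the error level and the horizon. The linear guarantee of [1] is sharp uniformly in the horizon exactly when $\chi=1$. Otherwise, the exponent is set by the peak of the stationary response, and it equals $5/3$ for a nondegenerate peak. We have not optimized the dependence on $\|\mathbf G\|_2$ and $\|\mathbf y_0\|_2$. Unstable plants and plants with constant stationary gain are covered by Theorem 1 only.

## Appendix

### A. Proof of Lemma 1

For $\gamma=0$ take $\mathbf Q=0$. For $\gamma>0$, let $\mu(s)=\min\{1,\gamma^2/s^2\}$ with $\mu(0)=1$, and set
$$\mathbf S=\mu\big((\mathbf Q^\star\mathbf Q^{\star\mathsf T})^{1/2}\big).$$
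Then $0\prec\mathbf S\preceq I$. Write $\mathbf S=\mathbf W^{\mathsf T}\mathbf W$, where $\mathbf W$ is lower-triangular with positive diagonal. The matrix $\mathbf Q=\mathbf W\mathbf Q^\star$ is causal, and $\|\mathbf Q\|_2^2=\max_i\mu(s_i)s_i^2\le\gamma^2$.

The inequality $W_{ii}\ge1+\log W_{ii}$ gives $2\operatorname{Tr}\mathbf W\ge2mN+\log\det\mathbf S$. Using $e^{-x}-1+x\le x^2/2$ for $x\ge0$, we obtain
$$\begin{aligned}\|I-\mathbf W\|_F^2&=\operatorname{Tr}\mathbf S-2\operatorname{Tr}\mathbf W+mN\le\sum_i\big(\mu(s_i)-1-\log\mu(s_i)\big)\\&\le2\sum_{s_i>\gamma}\log^2(s_i/\gamma)\le2g(\gamma)/\gamma^2.\end{aligned}$$
Clipping the singular values gives $\mathbf Q^\star=\mathbf Q_1+\mathbf Q_2$ with $\|\mathbf Q_1\|_2\le\gamma$ and $\|\mathbf Q_2\|_F^2=g(\gamma)$. Since $\|I-\mathbf W\|_2\le2$,
$$\|\mathbf Q^\star-\mathbf Q\|_F\le\gamma\|I-\mathbf W\|_F+2\|\mathbf Q_2\|_F\le(2+\sqrt2)\sqrt{g(\gamma)}.$$
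Finally, $(2+\sqrt2)^2<12$. ∎

### B. Proof of Theorem 1

We use three properties of the clipping loss.

- **(P1)** $\gamma_\lambda$ minimizes $g(\gamma)+2\lambda\gamma$ over $\gamma\ge0$. This holds because $g$ is convex and $g'=-2V$.
- **(P2)** $\ell(\lambda)$ is nondecreasing and $\ell(\lambda)/\lambda^2$ is nonincreasing. Indeed, $\gamma_\lambda$ is nonincreasing in $\lambda$. Also $\sqrt g$ is convex, so $V/\sqrt g=-(\sqrt g)'$ is nonincreasing on $[0,s_1)$. For $\lambda\le V(0)$ we have $V(\gamma_\lambda)=\lambda$, and for larger $\lambda$ the loss is constant.
- **(P3)** $\ell(\lambda)\le\lambda\min\{\lambda,s_1-\gamma_\lambda\}$. If $\gamma_\lambda>0$, then $V(\gamma_\lambda)=\lambda$, and Cauchy–Schwarz gives $\ell(\lambda)\ge\lambda^2/\#\{i:s_i>\gamma_\lambda\}$.

*Step 1: the two quadratic costs have close minimizers.* Let $\widetilde{\mathbf Q}$ be the causal minimizer of $f_r$. For causal $\mathbf Q$,
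$$f(\mathbf Q)=J^{\star2}+\|\mathbf Q-\mathbf Q^\star\|_f^2,\qquad f_r(\mathbf Q)=f_r(\widetilde{\mathbf Q})+\|\mathbf Q-\widetilde{\mathbf Q}\|_r^2,\tag{8}$$
where the two Hilbert norms are defined by the quadratic parts of $f$ and $f_r$. By (1) and $h\lesssim\epsilon$, both norms lie between $\|\cdot\|_F$ and $c\|\cdot\|_F$.

The matrices $I+\mathbf G\mathbf Q$ and $I+\mathbf Q\mathbf G$ have unit diagonals, and the same holds with $\widehat{\mathbf G}$. Hence $f,f_r\ge\nu$ on causal matrices. Also $f(0),f_r(0)\lesssim\nu$, so $J^{\star2}\asymp\nu$.

The gradient $\nabla f(\mathbf Q^\star)$ is a fixed polynomial in $\mathbf G$, $\mathbf y_0$, $\mathbf Q^\star$ and their transposes, all of norm at most $\beta$. Passing to $f_r$ changes the first two by at most $\epsilon$ and adds bounded terms multiplied by $h$. Therefore
$$\|\nabla f_r(\mathbf Q^\star)-\nabla f(\mathbf Q^\star)\|_F\le\sqrt\nu\,\|\nabla f_r(\mathbf Q^\star)-\nabla f(\mathbf Q^\star)\|_2\lesssim\epsilon\sqrt\nu.$$
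Since $\nabla f(\mathbf Q^\star)$ is orthogonal to all causal matrices,
$$2\|\mathbf Q^\star-\widetilde{\mathbf Q}\|_r^2=\big\langle\nabla f_r(\mathbf Q^\star)-\nabla f(\mathbf Q^\star),\ \mathbf Q^\star-\widetilde{\mathbf Q}\big\rangle.$$
It follows that
$$\|\mathbf Q^\star-\widetilde{\mathbf Q}\|_r\lesssim\epsilon\sqrt\nu.\tag{9}$$

*Step 2: reduction to a proximal problem.* Let $\mathcal Q$ be the set of causal matrices with spectral norm at most $\alpha$. For a given $\mathbf Q\in\mathcal Q$, the best $\gamma$ in (2) is $\|\mathbf Q\|_2$. Thus $\widehat{\mathbf Q}$ minimizes $\log f_r(\mathbf Q)-2\log(1-\epsilon\|\mathbf Q\|_2)$ over $\mathcal Q$.

The one-sided derivatives of this function at $\widehat{\mathbf Q}$ are nonnegative in all feasible directions. After multiplication by $f_r(\widehat{\mathbf Q})$, they equal those of the convex function $f_r(\mathbf Q)+2\lambda\|\mathbf Q\|_2$, where
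$$\lambda=\frac{\epsilon f_r(\widehat{\mathbf Q})}{1-\epsilon\|\widehat{\mathbf Q}\|_2}\asymp\epsilon\nu.$$
Here we used $\nu\le f_r(\widehat{\mathbf Q})\le f_r(0)$ and $\epsilon\alpha\le1/2$. Consequently $\widehat{\mathbf Q}=\mathcal P(\widetilde{\mathbf Q})$, where
$$\mathcal P(\mathbf X)=\operatorname*{arg\,min}_{\mathbf Q\in\mathcal Q}\ \|\mathbf Q-\mathbf X\|_r^2+2\lambda\|\mathbf Q\|_2.$$
Proximal maps are nonexpansive. By (9), the matrix $\mathbf Q^\circ=\mathcal P(\mathbf Q^\star)$ therefore satisfies
$$\|\widehat{\mathbf Q}-\mathbf Q^\circ\|_r\lesssim\epsilon\sqrt\nu.\tag{10}$$

*Step 3: the displacement of $\mathbf Q^\circ$.* For $\mathbf X=\mathbf Q^\star$, the minimizer over all causal matrices has norm at most $\|\mathbf Q^\star\|_2\le\alpha$, by comparison with $\mathbf Q^\star$. So it equals $\mathbf Q^\circ$. Define
$$F(\gamma)=\min\{\|\mathbf Q-\mathbf Q^\star\|_r^2:\ \mathbf Q\text{ causal},\ \|\mathbf Q\|_2\le\gamma\}.$$
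Then $\gamma^\circ=\|\mathbf Q^\circ\|_2$ minimizes $F(\gamma)+2\lambda\gamma$ over $\gamma\ge0$, and $F(\gamma^\circ)=\|\mathbf Q^\circ-\mathbf Q^\star\|_r^2$. Lemma 1 gives $g\le F\le\kappa g$, with $\kappa\ge1$ depending only on $\beta$. We claim that
$$\tfrac12\,\ell\big(\lambda/(2\kappa)\big)\le F(\gamma^\circ)\le2\kappa\,\ell(2\lambda).\tag{11}$$

For the lower bound put $\lambda_1=\lambda/(2\kappa)$. If $\gamma^\circ\le\gamma_{\lambda_1}$, monotonicity of $g$ suffices. Otherwise, optimality of $\gamma^\circ$ gives
$$2\lambda(\gamma^\circ-\gamma_{\lambda_1})\le F(\gamma_{\lambda_1})\le\kappa\ell(\lambda_1).$$
By (P1), $F(\gamma^\circ)\ge g(\gamma^\circ)\ge\ell(\lambda_1)-2\lambda_1(\gamma^\circ-\gamma_{\lambda_1})\ge\ell(\lambda_1)/2$.

For the upper bound, monotonicity suffices if $\gamma^\circ\ge\gamma_{2\lambda}$. Otherwise, (P1) gives $4\lambda(\gamma_{2\lambda}-\gamma^\circ)\le g(\gamma^\circ)\le F(\gamma^\circ)$. By optimality of $\gamma^\circ$,
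$$F(\gamma^\circ)\le F(\gamma_{2\lambda})+2\lambda(\gamma_{2\lambda}-\gamma^\circ)\le\kappa\ell(2\lambda)+F(\gamma^\circ)/2.$$
This proves (11). By (P2), $\|\mathbf Q^\circ-\mathbf Q^\star\|_r^2\asymp\ell(\epsilon\nu)$.

*Step 4: the true closed loop.* Let $\boldsymbol\Delta=\mathbf G-\widehat{\mathbf G}$. On the true plant, $\widehat{\mathbf K}$ produces the response $\mathbf Q_{\rm cl}=\widehat{\mathbf Q}(I-\boldsymbol\Delta\widehat{\mathbf Q})^{-1}$, so
$$\|\mathbf Q_{\rm cl}-\widehat{\mathbf Q}\|_F\le2\epsilon\alpha^2\sqrt\nu.\tag{12}$$
Together with (10), this gives $\|\mathbf Q_{\rm cl}-\mathbf Q^\circ\|_F\lesssim\epsilon\sqrt\nu$. By (8), $\Gamma\asymp\|\mathbf Q_{\rm cl}-\mathbf Q^\star\|_F^2/\nu$. Step 3 and the triangle inequality now yield (3). The last claim follows from (P3) and $s_1\le\beta$. ∎

### C. Proof of Proposition 1

Write $\mathbf Q(\mathbf G',\mathbf K)=\mathbf K(I-\mathbf G'\mathbf K)^{-1}$. As in (12), every feasible $\mathbf K$ and every model in $\mathcal U$ satisfy
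$$\|\mathbf Q(\mathbf G',\mathbf K)-\mathbf Q(\mathbf G,\mathbf K)\|_F\le4\epsilon\alpha^2\sqrt\nu.\tag{13}$$
The controller $\mathbf K^\star$ is feasible, because $\mathbf Q(\widehat{\mathbf G},\mathbf K^\star)=\mathbf Q^\star(I+\boldsymbol\Delta\mathbf Q^\star)^{-1}$.

Let $(\mathbf G',\mathbf y_0')$ be a worst model for $\mathbf K^\star$, and let $\mathbf Q'$ be its optimal response. The argument for (9) gives $\|\mathbf Q'-\mathbf Q^\star\|_F\lesssim\epsilon\sqrt\nu$. On this model, a worst-case optimal $\mathbf K$ costs no more than $\mathbf K^\star$. The expansion (8) for this model, together with (13), then gives
$$\|\mathbf Q(\mathbf G',\mathbf K)-\mathbf Q'\|_F\lesssim\|\mathbf Q(\mathbf G',\mathbf K^\star)-\mathbf Q'\|_F\lesssim\epsilon\sqrt\nu.$$
Using (13) again, $\|\mathbf Q(\mathbf G,\mathbf K)-\mathbf Q^\star\|_F\lesssim\epsilon\sqrt\nu$. The claim follows from (8). ∎

### D. Proof of Lemma 2

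*Step 1: boundary layers.* At its stabilizing fixed point, each Riccati map has as derivative a congruence by a Schur stable matrix. Convergence is therefore geometric, and for some $\rho\in(0,1)$,
$$\|M_t-M\|_2\lesssim\rho^t,\qquad\|L_t-L\|_2\lesssim\rho^{t'}.$$
Note that $M_t$ depends only on $t$, and $L_t$ only on $t'$. Besides $\mathbf Q^\star$, consider three operators defined by (4):

- $\mathbf Q^+$, on $t\ge0$, with gains $(L,M_t)$;
- $\mathbf Q^-$, on $t\le N-1$, with gains $(L_t,M)$;
- $\mathbf Q_\infty$, on $\mathbb Z$, with gains $(L,M)$.

The stationary state matrix of (4) is block triangular, with stable diagonal blocks $A-BL$ and $A-AMC$. It is thus a strict contraction in a suitable norm, and the deviations from it are summable uniformly in $N$. After increasing $\rho$, all transition matrices from $s$ to $t$, and the $(t,s)$ blocks of all four operators, are $\mathcal O(\rho^{t-s})$. In particular, $s_1\lesssim1$.

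By telescoping, replacing the gains $M_j$, $s\le j\le t$, by $M$ changes a $(t,s)$ block by $\mathcal O(\rho^{t-s}\rho^s)=\mathcal O(\rho^t)$. Replacing the gains $L_j$ by $L$ changes it by $\mathcal O(\rho^{t-s}\rho^{t'})=\mathcal O(\rho^{s'})$.

Let $\mathbf H$, $\mathbf H^\pm$ and $\boldsymbol\Psi$ denote $\phi^2I-\mathbf Q^{\mathsf T}\mathbf Q$ for $\mathbf Q=\mathbf Q^\star$, $\mathbf Q^\pm$ and $\mathbf Q_\infty$, respectively. The operator $\boldsymbol\Psi$ has symbol $\psi$ and blocks $\mathcal O(\rho^{|t-s|})$. Put $\mathbf E^\pm=\mathbf H^\pm-\boldsymbol\Psi$, with differences taken on common indices. Summing the preceding bounds over the rows gives
$$\begin{aligned}\|\mathbf E^+_{t,s}\|_2,\ \|(\mathbf H-\mathbf H^-)_{t,s}\|_2&\lesssim\rho^{\max\{t,s\}},\\\|\mathbf E^-_{t,s}\|_2,\ \|(\mathbf H-\mathbf H^+)_{t,s}\|_2&\lesssim\rho^{\max\{t',s'\}}.\end{aligned}\tag{14}$$
In the second line, the rows beyond time $N-1$ contribute $\mathcal O(\rho^{t'+s'})$.

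*Step 2: factorization.* We use the discrete-time form of Youla's factorization theorem [16]. A rational matrix function that is bounded and positive semidefinite on the unit circle, and not identically singular, equals $\Theta^*\Theta$ there. The factor $\Theta$ is square and rational, it has no poles in $|z|\le1$, and $\Theta^{-1}$ has no poles in $|z|<1$.

Apply this to $\psi$. Choose $\pi(z)=\prod_{i=1}^D(1-\zeta_iz)$, with $|\zeta_i|=1$, such that $\Lambda=\pi\Theta^{-1}$ has no poles in $|z|\le1$. Since $\Lambda$ is bounded on the circle,
$$\psi\succeq c^{-1}|\pi|^2I.\tag{15}$$
For $0<r\le1$, the coefficients of $1/\pi(rz)$ are dominated by those of $(1-z)^{-D}$. Hence the moduli of the first $t+1$ coefficients sum to at most $(1+t)^D$. Below, vectors may be complex and transfer functions act by convolution.

*Step 3: proof of part 1.* Let $\boldsymbol\Psi_N$ be the block circulant matrix obtained by periodizing $\boldsymbol\Psi$ with period $N$. Its eigenvalues are those of $\psi$ at $N$ equally spaced frequencies. Periodization changes the $(t,s)$ block by $\mathcal O(\rho^{N-|t-s|})$. With (14), this gives
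$$\|(\mathbf H-\boldsymbol\Psi_N)_{t,s}\|_2\lesssim\rho^{(\langle t\rangle+\langle s\rangle)/2}.$$

For $j\ge D$, let $\mathcal V$ be the space of vectors with $x(t)=0$ whenever $\langle t\rangle<j$. Its codimension is at most $2jp$. On $\mathcal V$, circular and ordinary convolution by $\pi$ agree, so (15) gives $\|\pi x\|_2^2\lesssim x^*\boldsymbol\Psi_Nx$. Inverting the convolution from the nearer endpoint gives $\|x(t)\|_2\le(1+\langle t\rangle)^D\|\pi x\|_2$. At the right endpoint this uses the reversed polynomial, whose zeros and constant term also have modulus one. Therefore, for $x\in\mathcal V$,
$$|x^*(\mathbf H-\boldsymbol\Psi_N)x|\le c\Big(\sum_{i\ge j}\rho^{i/2}(1+i)^D\Big)^2x^*\boldsymbol\Psi_Nx.$$
Fix $j$, independently of $N$, so that the factor on the right is at most $1/2$.

Let $n_{\mathbf X}(\delta)$ count the eigenvalues of $\mathbf X$ strictly below $\delta\ge0$. The min-max principle gives
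$$n_{\boldsymbol\Psi_N}(2\delta/3)-2jp\le n_{\mathbf H}(\delta)\le n_{\boldsymbol\Psi_N}(2\delta)+2jp.\tag{16}$$
For $0<\delta\le2\phi^2$, the set $\{\omega:\lambda_{\min}(\psi(\omega))<\delta\}$ contains an arc of length at least $c^{-1}\delta^{1/(2q)}$. It is also covered by a bounded number of arcs of length at most $c\,\delta^{1/(2q)}$. For $\delta=0$ it is empty. Counting grid points gives
$$c^{-1}N\delta^{1/(2q)}-1\le n_{\boldsymbol\Psi_N}(\delta)\le cN\delta^{1/(2q)}+c.$$
Finally, $k(d)=n_{\mathbf H}(\delta)$ for $\delta=\phi^2-(\phi-d)^2\in[\phi d,2\phi d]$. Part 1 follows from (16).

*Step 4: proof of part 2.* If $\chi=0$, then $\mathbf H\succeq-o(1)I$ along a sequence of horizons. Test this on vectors of fixed finite support at either endpoint. By (14) and density, $\mathbf H^+\succeq0$ and $\mathbf H^-\succeq0$. We now transfer this positivity to an arbitrary horizon. The value of $\theta<1$ may increase between lines.

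Let $x$ be a unit vector supported on $[0,N-1]$. Split $\Theta x=e_1+e_2$, with $e_1$ supported on $t\le N/3$ and $e_2$ on $t>N/3$. For $0<r<1$, set
$$x_r=x-\pi(rz)^{-1}\Lambda e_2.$$
This sequence is square summable and agrees with $x$ for $t\le N/3$. By Step 2, $\|x_r(t)\|_2\lesssim(1+t)^D$ uniformly in $r$. Hence (14) gives
$$|x_r^*\mathbf E^+x_r-x^*\mathbf E^+x|\lesssim\theta^N.$$

On the unit circle, $\pi(z)/\pi(rz)$ is bounded by $2^D$ and tends to $1$ almost everywhere as $r\to1$. By dominated convergence,
$$\Theta x_r=e_1+\Big(1-\frac{\pi(z)}{\pi(rz)}\Big)e_2\ \longrightarrow\ e_1\quad\text{in norm}.$$
Letting $r\to1$ in $0\le x_r^*\mathbf H^+x_r=\|\Theta x_r\|_2^2+x_r^*\mathbf E^+x_r$, we obtain
$$x^*\mathbf E^+x\ge-\|e_1\|_2^2-c\,\theta^N.\tag{17}$$

Repeat this argument in reversed time, with the anticausal factor $\widetilde\Theta$ obtained by applying Step 2 to $\psi(-\omega)$. It gives $x^*\mathbf E^-x\ge-\|\widetilde e\|_2^2-c\,\theta^N$, where $\widetilde e$ is the restriction of $\widetilde\Theta x$ to $t'\le N/3$.

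The rational function $U=\widetilde\Theta\Theta^{-1}$ is unitary almost everywhere on the circle. It therefore has no poles there, and its Fourier coefficients decay geometrically. Now $\widetilde\Theta x=Ue_1+Ue_2$, and the support of $e_1$ is at distance at least $N/3-1$ from $\{t:t'\le N/3\}$. Thus $\|\widetilde e\|_2\le\|e_2\|_2+c\,\theta^N$, and
$$x^*\mathbf E^-x\ge-\|e_2\|_2^2-c\,\theta^N.\tag{18}$$

Since $x^*\boldsymbol\Psi x=\|e_1\|_2^2+\|e_2\|_2^2$, adding (17) and (18) gives
$$x^*(\boldsymbol\Psi+\mathbf E^++\mathbf E^-)x\ge-c\,\theta^N.$$
The remainder can be written in two ways:
$$\mathbf H-\boldsymbol\Psi-\mathbf E^+-\mathbf E^-=(\mathbf H-\mathbf H^+)-\mathbf E^-=(\mathbf H-\mathbf H^-)-\mathbf E^+.$$
Its blocks obey both bounds in (14), so they are $\mathcal O(\rho^{N/2})$ and its norm is $\mathcal O(N\rho^{N/2})$. Hence $\mathbf H\succeq-c\,\theta^NI$, that is, $s_1^2\le\phi^2+c\,\theta^N$. Since $\phi>0$, part 2 follows. ∎

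### E. Proof of Theorem 2

Stability bounds $\|\mathbf G\|_2$ and $\|\mathbf y_0\|_2$ uniformly in $N$. Thus Theorem 1 applies with a fixed $\beta$ once $\epsilon_0$ is small. Put
$$\lambda=\epsilon N,\qquad d_\epsilon=\epsilon^{2q/(2q+1)},\qquad\text{so that}\qquad Nd_\epsilon^{1+1/(2q)}=\lambda.$$
By (P2), $\ell(\epsilon\nu)/\nu\asymp\ell(\lambda)/N$. We will show that
$$\ell(\lambda)\asymp\lambda\min\{\lambda,d_\epsilon\}+\chi\min\{\lambda^2,1\}.\tag{19}$$
Divided by $N$, the right side of (19) is that of (5). It absorbs the terms $c\,\epsilon^2$ in (3) when $N_0$ and $1/\epsilon_0$ are large. So (19) implies the theorem.

*The water level.* Let $\bar d=c_1\max\{d_\epsilon,N^{-2q}\}$, where $c_1$ is a large constant. After fixing $c_1$, choose $N_0$ and $\epsilon_0$ so that $\bar d<\phi$. For $c_1$ large enough, Lemma 2 gives
$$V(\phi-\bar d)\ge\tfrac{\bar d}2\,k\big(\tfrac{\bar d}2\big)\ge c^{-1}N\bar d^{\,1+1/(2q)}>\lambda.$$
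Therefore $\gamma_\lambda>\phi-\bar d>0$.

*Lower bound.* At most $k(\bar d)\lesssim1+\lambda/d_\epsilon$ singular values exceed $\gamma_\lambda$. By (P3), $\ell(\lambda)\gtrsim\lambda\min\{\lambda,d_\epsilon\}$.

Suppose that $\chi=1$, and enlarge $N_0$ so that $s_1-\phi\gtrsim1$. If $\gamma_\lambda<\phi$, then $\ell(\lambda)\ge(s_1-\phi)^2\gtrsim1$. If $\gamma_\lambda\ge\phi$, then at most $k(0)\lesssim1$ singular values exceed $\gamma_\lambda$, and (P3) gives $\ell(\lambda)\gtrsim\lambda^2$.

*Upper bound.* If $\lambda\le d_\epsilon$, the bound $\ell(\lambda)\le\lambda^2$ suffices. Otherwise $N^{-2q}<d_\epsilon$, so $\bar d=c_1d_\epsilon$.

If $\chi=0$, Lemma 2 gives $s_1-\gamma_\lambda\le c\,\theta^N+\bar d\lesssim d_\epsilon$. By (P3), $\ell(\lambda)\lesssim\lambda d_\epsilon$.

If $\chi=1$, the singular values $s_i\le\phi$ contribute at most $\lambda\bar d$ to $\ell(\lambda)$. The others are bounded in number and in size, so they contribute at most $\min\{\lambda^2,c\}$. This proves (19). ∎

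### F. Proof of Corollary 1

Replace $\mathbf Q^\star$ by $Q_\infty$ and $\nu$ by $m+p$. In Definition 1, average the sums over the frequency $\omega$.

For Lemma 1, the matrix $S(\omega)=\mu((Q_\infty Q_\infty^*)^{1/2})$ is bounded and uniformly positive definite. By [17], it equals $W^*W$ for some $W\in\mathcal H_\infty$ with $W(0)\succ0$, where $2\log\det W(0)$ is the frequency average of $\log\det S$. The frequency average of $W$ is $W(0)$. Applying $x\ge1+\log x$ to the eigenvalues of $W(0)$ gives $\|I-W\|_{\mathcal H_2}^2\le2g(\gamma)/\gamma^2$, and the rest of Appendix A is unchanged. Taking real parts of the coefficients of $WQ_\infty$ increases neither its $\mathcal H_\infty$ norm nor its distance to $Q_\infty$.

The minimizers in Appendix B exist because $\mathcal H_\infty$ balls are weakly compact in $\mathcal H_2$ and both norms are weakly lower semicontinuous. Properties (P1), (P2) and Steps 1–4 then apply as written, so (3) holds.

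For small $d$, the definition of $q$ gives
$$V(\phi-d)\asymp d^{1+1/(2q)},\qquad g(\phi-d)\asymp d^{2+1/(2q)}.$$
Hence $\ell(\epsilon\nu)\asymp\epsilon^{2-1/(2q+1)}$, which dominates $\epsilon^2$ as $\epsilon\to0$. ∎

### G. Proof of Proposition 3

*Part 1.* The Riccati recursions are
$$\Sigma_{t+1}=b^2+\frac{a^2\Sigma_t}{1+\Sigma_t},\qquad P_t=1+\frac{a^2P_{t+1}}{1+b^2P_{t+1}}.$$
Their fixed points satisfy $\Sigma=b^2P$, so $a-bL=a(1-M)=a/(1+\Sigma)=:\bar a$. From (4),
$$Q_\infty(z)=-LM\,\tau(z),\qquad\tau(z)=\frac{1-az}{(1-\bar az)^2}.$$
With $\sigma=\cos\omega$,
$$\frac{d}{d\sigma}\log|\tau|^2=\frac{2\,[\,2\bar a(1+a^2)-a(1+\bar a^2)-2a\bar a\sigma\,]}{(1+a^2-2a\sigma)(1+\bar a^2-2\bar a\sigma)}.\tag{20}$$
The numerator is affine and strictly decreasing in $\sigma$. Thus $|\tau|$ is not constant, and it has a unique maximizer $\sigma\in[-1,1]$. We have $q=1$ unless the numerator vanishes at $\sigma=\pm1$, in which case $q=2$.

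These two conditions read $\bar a/(1\mp\bar a)^2=\frac12a/(1\mp a)^2$. Each has exactly one solution $\bar a\in(0,a)$, and they cannot hold together. Since $b\mapsto\bar a$ is a bijection from $(0,\infty)$ onto $(0,a)$, part 1 follows.

*Part 2.* Constants are now absolute. For $b=1/2$ we have $1/5\le M\le1/5+a^2$ and $\bar a=4a/5+\mathcal O(a^3)$. By (20), $d|\tau|^2/d\sigma=6a/5+\mathcal O(a^2)$. For small $a$, it follows that $q=1$, that $\phi=LM\tau(1)$, and that
$$\tau(1)^2-|\tau(e^{\mathrm i\omega})|^2\ge a(1-\cos\omega).\tag{21}$$

If $|x_0|\ge1/2+a$, then for small $a$
$$\frac{x_0^2}{1+x_0^2}\ge\frac15+\frac{16a}{25}-\mathcal O(a^2)>\frac15+\frac{3a}{25}+\mathcal O(a^2)=M\tau(1).$$
This is (7), so $\chi=1$.

Now let $|x_0|\le1/2$. With $a_j=a-bL_j$, recursion (4) gives
$$\mathbf Q^\star_{t,s}=-L_t\Bigg[\prod_{i=s}^{t-1}a_i-a\sum_{j=s+1}^t\Big(\prod_{i=j}^{t-1}a_i\Big)M_j\prod_{i=s+1}^{j-1}a(1-M_i)\Bigg]M_s.\tag{22}$$
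The gain $M_0\le1/5\le M$ only scales the first column, and $L_{N-1}=0$ only scales the last row. Replace these two gains by $M$ and $L$, and call the resulting matrix $-LM\,\mathbf R$. Then $\|\mathbf Q^\star\|_2\le LM\|\mathbf R\|_2$, so it suffices to prove $\|\mathbf R\|_2\le\tau(1)$.

Write $\mathbf R=\mathbf T+\mathbf E$, where $\mathbf T$ is the Toeplitz matrix of $\tau$. Both Riccati maps are $a^2$-Lipschitz on $[0,\infty)$. After the replacement, each factor with time index $j$ in (22) is therefore within relative error $c\,a^{2\max\{1,\langle j\rangle\}}$ of its stationary value. For $s\le j\le t$, this error is at most
$$\delta=c\,a^2\,4^{-\min\{\langle s\rangle,\langle t\rangle\}}.$$
Let $l=t-s$. The entry $\mathbf R_{t,s}$ is a sum of $l+1$ products. Each has at most $l+2$ varying factors and a stationary value of modulus at most $a^l$. Hence, for small $a$,
$$|\mathbf E_{t,s}|\le(l+1)a^l\big((1+\delta)^{l+2}-1\big)\lesssim\delta\,4^{-l}\lesssim a^2\,2^{-\langle t\rangle-\langle s\rangle}.\tag{23}$$

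Extend $x\in\mathbb R^N$ by zero, and let $\mathcal D^2=\sum_{t\in\mathbb Z}(x(t)-x(t-1))^2$. By (21) and Parseval's identity,
$$\|\mathbf Tx\|_2^2\le\tau(1)^2\|x\|_2^2-\tfrac a2\mathcal D^2.$$
Summing increments from the nearer endpoint gives $|x(t)|\le(1+\langle t\rangle)^{1/2}\mathcal D$. The coefficients of $\tau$ decay geometrically, uniformly for small $a$, so $|(\mathbf Tx)(t)|\lesssim(1+\langle t\rangle)^{1/2}\mathcal D$. By (23), $|(\mathbf Ex)(t)|\lesssim a^22^{-\langle t\rangle}\mathcal D$. Expanding $\|\mathbf Tx+\mathbf Ex\|_2^2$, we conclude that
$$\|\mathbf Rx\|_2^2\le\tau(1)^2\|x\|_2^2-\big(\tfrac a2-c\,a^2\big)\mathcal D^2.$$
For small $a$, this gives $\|\mathbf Q^\star\|_2\le\phi$ for every $N$. Hence $\chi=0$. ∎
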